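# A short proof of a corrected risk bound for the compound Poisson estimator of the Lévy density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duval and Mariucci estimate the Lévy density of a pure jump Lévy process by multiplying an estimator of the intensity of the jumps larger than $\varepsilon$ by a wavelet estimator of their density. Their main theorem bounds the $L_p$ risk of this product over Besov balls, on a bounded set away from the origin. We observe that the product is an average of i.i.d. functions. This gives a one-page analysis of its risk, for all $1\le p<\infty$, based on the inequalities of Young and Rosenthal.

The theorem is false as stated in their preprint. We prove it with three corrections, each justified by a counterexample: the variance term is changed, the density must be in $L_p$ on all of $\{|x|>\varepsilon\}$, and one bias term due to the small jumps is added. Up to the other terms, the added one also bounds the risk from below. It can be dropped if the density is bounded on $\{|x|>\varepsilon\}$ and either the process is a subordinator or the density is bounded below on $\{\varepsilon/2<|x|\le\varepsilon\}$.

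**Keywords.** Density estimation, Pure jump Lévy processes, Small jumps, Wavelets.
**AMS Classification.** 60G51, 62G07, 62M99.

## 1 Introduction

Lévy processes are the basic models for random evolutions with jumps, and the Lévy density $f$ records how often jumps of each size occur. When the process is sampled at a time step $\Delta$, the jumps are not seen individually. A large increment may contain one large jump, several, or none, and it is perturbed by the small jumps. Two families of methods deal with this:

- Spectral methods invert the Lévy–Khintchine formula, see e.g. [2].
- Direct methods treat the increments as if they were jumps. Projection estimators of this kind are studied on a fixed set away from $0$ in [6, 14] for the $L_2$ loss and in [10] for the maximal deviation.

Duval and Mariucci [4] consider a direct estimator under all $L_p$ losses, on a set that may approach the origin. They keep the $\boldsymbol n$ increments exceeding a threshold $\varepsilon$, estimate the intensity and the density of the large jumps by $\widehat\lambda$ and $\widehat h$, and set $\widehat f=\widehat\lambda\,\widehat h$. Their main result, Theorem 4 of [4], bounds the risk of $\widehat f$.

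Their proof treats the two factors separately. It conditions on two random sets of indices, expands $\widehat h$ to first order, controls negative moments of two random sample sizes, and recombines the factors through their $L_{2p}$ risks. A later version [5] keeps this two-step strategy. Our numbered references and counterexamples concern [4], and we make no claim about the statements in [5].

The purpose of the present work is to remove all of these steps. Since $\widehat\lambda$ is proportional to $\boldsymbol n$ and $\widehat h$ is normalized by $\boldsymbol n$, the random sample size cancels in the product. Thus $\widehat f$ is an i.i.d. average, and only its mean and its fluctuations have to be bounded.

The computation also shows that Theorem 4 of [4] cannot be proved as printed, because it is false. Three corrections are needed.

1. The variance term has a wrong exponent. This is evidently a misprint, as the right one appears in inequality (31) of [4]. For $p>2$ and very fine resolutions, a second term is needed too.
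2. The $L_p$ norm of $f$ must be controlled on $\{|x|>\varepsilon\}$, and not only on the estimation set.
3. The displacement of the large jumps by the small ones creates a bias $D$ that the stated bound does not cover in general.

With the first two corrections, and for $f$ not identically zero on the estimation set, we prove that the risk equals $D$ up to an error controlled by the bound of [4]. That bound is therefore valid exactly when it dominates $D$. We bound $D$ explicitly and show that it is dominated for the Gamma, inverse Gaussian and Cauchy processes considered in [4].

The ingredients are classical. After the cancellation, $\widehat f$ is a projection estimator of the type studied by Figueroa-López [6], which is the closest earlier work besides [4, 5]. The fluctuations are handled as in ordinary wavelet density estimation [9], [8, Chapter 10]. Expanding the law of an increment in the number of large jumps is the method of [12, 7], and the resulting series is bounded by Young's inequality as in [3, 4]. Our contribution is to apply these tools to the product itself, and to identify the corrections. No result of [4] is used.

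The paper is organized as follows. Section 2 fixes the notations and Section 3 states the results. Section 4 discusses them and gives examples. The proofs are in Section 5, and the counterexamples are verified in the Appendix.

## 2 Notations and preliminaries

**The process.** Let $X$ be a pure jump Lévy process with Lévy measure $\nu(dx)=f(x)dx$. For $\varepsilon\in(0,1]$ put
$$f_\varepsilon=f\,\mathbb 1_{\{|x|>\varepsilon\}},\qquad \lambda=\int f_\varepsilon,\qquad h=f_\varepsilon/\lambda,$$
and assume $\lambda>0$. The Lévy–Itô decomposition [13, Chapter 4] gives
$$X_\Delta=S+Y_1+\dots+Y_N,\qquad S=\Delta b+M_\Delta .\tag{1}$$
Here $S,N,Y_1,Y_2,\dots$ are independent, $N$ is Poisson with mean $\lambda\Delta$, the $Y_i$ have density $h$, and $M$ is the compensated sum of the jumps of modulus at most $\varepsilon$. As in [4], $b=\int_{|x|\le\varepsilon}x\,\nu(dx)$ if $\int_{|x|\le1}|x|\,\nu(dx)<\infty$, and $b=-\int_{\varepsilon<|x|\le1}x\,\nu(dx)$ otherwise. We write $\mu$ for the law of $S$ and
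$$F=\mathbb P(|X_\Delta|>\varepsilon),\qquad v=\mathbb P(|S|>\varepsilon),\qquad \sigma^2=\int_{|x|\le\varepsilon}x^2\nu(dx).$$

The estimation set is $A=(-\overline A,-a]\cup[a,\overline A)$, with $\varepsilon\le a<\overline A<\infty$. Let $d(y)$ be the distance from $y$ to its four endpoints, and set
$$m=\mathbb E(|S|\wedge1),\qquad w=\mathbb P\big(d(Y_1)\le|S|\big).$$
The norms of $L_p(\mathbb R)$ and $L_p(A)$ are denoted by $\|\cdot\|_p$ and $\|\cdot\|_{p,A}$. The parameters $\Delta$, $\varepsilon$ and $a$ may depend on the sample size $n$.

**Wavelets and Besov balls.** Let $\Phi_{jk},\Psi_{jk}$, for $j\ge j_0\ge0$ and $k\in\Lambda_j$, be a compactly supported $C^1$ wavelet basis adapted to $A$. One may take the interval wavelets of [1] on each component, or the restrictions to $A$ of Daubechies wavelets. As in [4], the coefficients are $\alpha_{jk}=\int_A f\Phi_{jk}$ and $\beta_{jk}=\int_A f\Psi_{jk}$, and accordingly the basis functions are taken to vanish outside $A$. We use two standard properties.

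**(W1)** For some $L\ge1$, the functions $\Phi_{jk}$ and $\Psi_{jk}$ are bounded by $L2^{j/2}$ and vanish outside an interval of length $L2^{-j}$. For each $j$, a point lies in at most $L$ of these intervals. Inside $A$, $|\Phi_{jk}'|\le L2^{3j/2}$.

**(W2)** If $f\in L_p(A)$ and $J\ge j_0$, then $f=\sum_k\alpha_{Jk}\Phi_{Jk}+\sum_{j\ge J}\sum_k\beta_{jk}\Psi_{jk}$ in $L_p(A)$.

The Besov ball $\mathscr F(s,p,q,\mathfrak M,A)$ consists of the $f\in L_p(A)$ such that
$$\|\alpha_{j_0\cdot}\|_{\ell_p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}\big)_{j\ge j_0}\Big\|_{\ell_q}\le\mathfrak M .$$

**The estimator.** Let $X_i^\Delta=X_{i\Delta}-X_{(i-1)\Delta}$ for $1\le i\le n$, and let $\boldsymbol n$ be the number of indices with $|X_i^\Delta|>\varepsilon$. The estimator of [4] at level $J$ is $\widehat f=\widehat\lambda\,\widehat h$, where
$$\widehat\lambda=\frac{\boldsymbol n}{n\Delta},\qquad \widehat h=\sum_{k\in\Lambda_J}\Big(\frac1{\boldsymbol n}\sum_{i:\,|X_i^\Delta|>\varepsilon}\Phi_{Jk}(X_i^\Delta)\Big)\Phi_{Jk},$$
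and $\widehat f=0$ if $\boldsymbol n=0$. Its risk is $\ell=\big(\mathbb E\|\widehat f-f\|_{p,A}^p\big)^{1/p}$.

**Two inequalities.** We use Young's inequality in the form $\|\phi\star\pi\|_t\le\|\phi\|_t\,\pi(\mathbb R)$, for a finite positive measure $\pi$ and $t\ge1$. Rosenthal's inequality [11] states that, for independent centered variables $\xi_i$ and $t\ge2$, the moment $\mathbb E|\sum\xi_i|^t$ lies between two positive multiples of
$$\Big(\sum\mathbb E\xi_i^2\Big)^{t/2}+\sum\mathbb E|\xi_i|^t,$$
with constants depending only on $t$.

## 3 Main results

### 3.1 Strategy

For $x\in A$ and $y\in\mathbb R$, define
$$K(x,y)=\mathbb 1_{\{|y|>\varepsilon\}}\sum_{k\in\Lambda_J}\Phi_{Jk}(x)\Phi_{Jk}(y).$$
For a measure or a density $\pi$, write $K\pi(x)=\int K(x,y)\,\pi(dy)$. The definition of $\widehat f$ then reads
$$\widehat f(x)=\frac1{n\Delta}\sum_{i=1}^nK(x,X_i^\Delta).\tag{2}$$
Hence $\mathbb E\widehat f=\Delta^{-1}KP_\Delta$, where $P_\Delta$ is the law of $X_\Delta$. The increments with exactly one large jump contribute about $\Delta\,\mu\star f_\varepsilon$ to $P_\Delta$, whereas the target is $f_\varepsilon$. This leads to the deterministic quantity
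$$D=\big\|K(\mu\star f_\varepsilon-f_\varepsilon)\big\|_{p,A}.$$

### 3.2 Statistical properties of $\widehat f$

Throughout, $1\le p<\infty$, $1\le q\le\infty$, $s>0$ and $t=p\vee2$. The first result is non-asymptotic.

**Theorem 1.** *Let $f\in\mathscr F(s,p,q,\mathfrak M,A)$ with $f_\varepsilon\in L_p(\mathbb R)$. For all $n\ge1$, $\Delta>0$ and $J\ge j_0$,*
$$\begin{aligned}|\ell-D|\le C\Big\{&2^{-Js}\mathfrak M+\lambda\Delta\|f_\varepsilon\|_p+2^{J(1-1/p)}\frac v\Delta\\&+\Big(\frac{2^J\|f_\varepsilon\|_{t/2}}{n\Delta}\Big)^{1/2}+2^{J(1-1/t)}\frac{(nv)^{1/2}+(nF)^{1/t}}{n\Delta}\Big\}\end{aligned}\tag{3}$$
*and*
$$D\le C\big\{2^Jm\,\|f_\varepsilon\|_p+2^{J(1-1/p)}\lambda w\big\}.\tag{4}$$
*The constant $C$ depends only on $s$, $p$, $L$ and, if $p<2$, on $\overline A$.*

To compare with [4], define for $V\ge0$
$$\begin{aligned}\mathcal B(V)={}&\Big[\Big(\frac F{n\Delta^2}\Big)^{p/2}+\Big|\lambda-\frac F\Delta\Big|^p\Big]\Big(\frac{\mathfrak M}\lambda\Big)^p+\lambda^p\Big\{2^{2Jp}\Big[\Big(\frac v{nF^2}\Big)^{p/2}+\Big(\frac vF\Big)^p\Big]\\&+\Big(2^{-Js}\frac{\mathfrak M}\lambda\Big)^p+\frac{\mathfrak M}\lambda V+(\Delta\|f\|_{p,A})^p\\&+2^{J(5p/2-1)}\Big[(nF)^{1-p}\Delta+(nF)^{-p/2}(\sigma^2\Delta)^{p/2}+|b\Delta|^p\Big]\Big\}.\end{aligned}$$
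Theorem 4 of [4] asserts that $\ell^p\le C\,\mathcal B(V_0)$ with $V_0=2^{Jp/2}(nF)^{-p}$. It assumes $s>1/p$, wavelets of regularity greater than $s$, $v\le F/3$, $\lambda\Delta\to0$, $nF\to\infty$ and, for $p<2$, an envelope condition on $f_\varepsilon$. The correct variance term is
$$V_1=\Big(\frac{2^J}{nF}\Big)^{p/2}+\Big(\frac{2^J}{nF}\Big)^{p-p/t}.$$
If $p\le2$ or $2^J\le nF$, then $V_1\le2\cdot2^{Jp/2}(nF)^{-p/2}$, so only the exponent of $nF$ changes.

**Theorem 2** (corrected form of [4, Theorem 4])**.** *Let $f\in\mathscr F(s,p,q,\mathfrak M,A)$ with $f_\varepsilon\in L_p(\mathbb R)$ and $\|f\|_{p,A}>0$. If $v\le F/3$, then for all $J\ge j_0$,*
$$|\ell-D|^p\le C\,\mathcal B(V_1).\tag{5}$$
*In particular,*
$$\ell^p\le C\Big\{\mathcal B(V_1)+\lambda^p\big[2^{Jp}m^p+2^{J(p-1)}w^p\big]\Big\}.\tag{6}$$
*The constant $C$ depends only on $s,p,L,j_0,\overline A,\|h\|_{p,A}$ and $\|h\|_p$.*

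The other assumptions of [4] are not needed. The condition $\|f\|_{p,A}>0$ serves only to match the form of $\mathcal B$, and Theorem 1 covers the remaining case. For large classes of processes the extra term in (6) can be removed.

**Corollary 1.** *In the setting of Theorem 2, suppose that $h$ is bounded, that $\lambda\Delta\le1$, and that one of the following holds for some $c\in(0,1]$:*

*(i) $c\int_{|x|\le\varepsilon}|x|\,\nu(dx)\le|b|$;*

*(ii) $f(x)\ge c\lambda$ for $\varepsilon/2<|x|\le\varepsilon$.*

*Then $\ell^p\le C\,\mathcal B(V_1)$, where $C$ depends in addition on $c$ and $\|h\|_\infty$.*

## 4 Discussion and examples

### 4.1 Discussion

The first three terms in (3) come from the wavelet approximation, the increments with several large jumps, and those with none. The last two are the stochastic error. In (4), $m$ measures how far the small jumps displace a large one, and $w$ bounds the probability that they push it across an endpoint of $A$.

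Each of the three corrections is needed even when the other two are made.

**Proposition 1.** *Let $\varepsilon=1$, $A=(-8,-2]\cup[2,8)$ and $s=3/4$. In each case below there are a fixed Lévy density $f$ and a sequence of triples $(n,\Delta,J)$ satisfying the assumptions of [4, Theorem 4], such that:*

*(a) for a given $p\ge2$, $f_\varepsilon$ is bounded, $D=0$, and $\ell^p/\mathcal B(V_0)\to\infty$;*

*(b) for $p=2$, $f_\varepsilon\notin L_2(\mathbb R)$, $D=0$, and $\ell^2/\mathcal B(V_1)\to\infty$;*

*(c) for $p=2$, $f_\varepsilon$ is bounded and $\ell^2/\mathcal B(V_1)\to\infty$.*

Cases (b) and (c) correspond to two steps in [4]. In the proof of Lemma 3 there, Young's inequality is applied with norms restricted to $A$. In the control of the term $T_3$, the weights $\Phi'(2^J\eta_i-k)$, which depend on $i$, are taken out of a signed sum over $i$.

**Remark 1.** One may prefer not to cut Daubechies wavelets off at the endpoints of $A$. The proofs then apply with $\pm\varepsilon$ in the role of the endpoints, provided the coefficients of $f$ are defined as integrals over $\{|x|>\varepsilon\}$. The counterexamples hold under either convention.

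### 4.2 Examples

**Gamma and inverse Gaussian processes.** Every subordinator satisfies (i) with $c=1$. For these two, $h$ is also bounded, so Corollary 1 applies.

**Cauchy process.** Here $f(x)=1/(\pi x^2)$ and $\lambda=2/(\pi\varepsilon)$. The density $h$ is bounded and (ii) holds with $c=1/2$ for every $\varepsilon\le1$.

**A rate of convergence.** Fix $\varepsilon$, $A$ and a finite variation process with $f\in\mathscr F(s,p,q,\mathfrak M,A)$ and $h$ bounded. Suppose that $v=O(\Delta^2)$, $n\Delta\to\infty$ and $n\Delta^2=O(1)$. Then $m$ and $w$ are $O(\Delta)$, as shown in Section 5.3. Taking $2^J\asymp(n\Delta)^{1/(2s+1)}$ in Theorem 1 gives
$$\ell=O\big((n\Delta)^{-s/(2s+1)}\big)$$
for all $p\ge1$ and $s>0$.

## 5 Proofs

The letter $C$ denotes a constant with the dependencies allowed in the statement being proved.

### 5.1 Proof of Theorem 1

**Preliminary.** Let $\kappa(z)=L^32^J\,\mathbb 1_{\{|z|\le L2^{-J}\}}$. By (W1),
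$$|K(x,y)|\le\kappa(x-y),\qquad \|\kappa\|_r\le C2^{J(1-1/r)}\quad(1\le r\le\infty).\tag{7}$$
Conditioning on $N$ in (1) gives
$$P_\Delta=e^{-\lambda\Delta}\mu+\Delta\,\mu\star\rho,\qquad \rho=e^{-\lambda\Delta}\sum_{k\ge1}\frac{\Delta^{k-1}}{k!}f_\varepsilon^{\star k}.$$
By Young's inequality, $\|f_\varepsilon^{\star k}\|_r\le\lambda^{k-1}\|f_\varepsilon\|_r$. Summing the series, we get for $1\le r\le p$
$$\|\rho\|_r\le\|f_\varepsilon\|_r,\qquad\|\rho-f_\varepsilon\|_r\le2\lambda\Delta\|f_\varepsilon\|_r.\tag{8}$$
Let $\mu_\varepsilon$ be the restriction of $\mu$ to $\{|y|>\varepsilon\}$. Its mass is $v$, and $K\mu=K\mu_\varepsilon$.

**Decomposition of the loss.** By (2), on $A$,
$$\widehat f-f-K(\mu\star f_\varepsilon-f_\varepsilon)=\underbrace{Kf_\varepsilon-f}_{R_1}+\underbrace{K\big(\mu\star(\rho-f_\varepsilon)\big)}_{R_2}+\underbrace{\Delta^{-1}e^{-\lambda\Delta}K\mu_\varepsilon}_{R_3}+\underbrace{\widehat f-\mathbb E\widehat f}_{R_4}.$$
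By the triangle inequality in $L_p(\mathbb P\otimes dx)$, $|\ell-D|$ is at most the sum of the norms of the four terms.

**Control of $R_1$.** We have $Kf_\varepsilon=\sum_k\alpha_{Jk}\Phi_{Jk}$. By (W1),
$$\Big\|\sum_k\beta_{jk}\Psi_{jk}\Big\|_{p,A}\le L^22^{j(1/2-1/p)}\|\beta_{j\cdot}\|_{\ell_p}\le L^22^{-js}\mathfrak M.\tag{9}$$
Summing over $j\ge J$ and using (W2) gives $\|R_1\|_{p,A}\le C2^{-Js}\mathfrak M$.

**Control of $R_2$ and $R_3$.** By (7), (8) and Young's inequality,
$$\|R_2\|_{p,A}\le\|\kappa\|_1\|\rho-f_\varepsilon\|_p\le C\lambda\Delta\|f_\varepsilon\|_p,\qquad \|R_3\|_{p,A}\le\|\kappa\|_p\frac v\Delta\le C2^{J(1-1/p)}\frac v\Delta.$$

**Control of $R_4$.** Rosenthal's inequality, applied to (2) at each $x\in A$, yields
$$(n\Delta)^t\,\mathbb E|R_4(x)|^t\le C\Big\{\big(n\,\mathbb EK(x,X_\Delta)^2\big)^{t/2}+n\,\mathbb E|K(x,X_\Delta)|^t\Big\}.$$
We integrate over $A$. For the last term, $\int_A\mathbb E|K(x,X_\Delta)|^tdx\le F\|\kappa\|_t^t$. For the first,
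$$\mathbb EK(x,X_\Delta)^2\le\|\kappa\|_\infty\,\big(\kappa\star(\mu_\varepsilon+\Delta\,\mu\star\rho)\big)(x),$$
and by (7), (8) and Young's inequality the right-hand side has $L_{t/2}$ norm at most $C2^J\big(2^{J(1-2/t)}v+\Delta\|f_\varepsilon\|_{t/2}\big)$. Therefore
$$\big(\mathbb E\|R_4\|_{t,A}^t\big)^{1/t}\le C\Big\{\Big(\frac{2^J\|f_\varepsilon\|_{t/2}}{n\Delta}\Big)^{1/2}+2^{J(1-1/t)}\frac{(nv)^{1/2}+(nF)^{1/t}}{n\Delta}\Big\}.$$
If $p\ge2$, then $t=p$. If $p<2$, Hölder's inequality bounds $(\mathbb E\|R_4\|_{p,A}^p)^{1/p}$ by $(2\overline A)^{1/p-1/2}$ times the left-hand side. This proves (3).

**Control of $D$.** For $x\in A$ and $y,u\in\mathbb R$, we claim that
$$|K(x,y+u)-K(x,y)|\le\big(2^J(|u|\wedge1)+\mathbb 1_{\{d(y)\le|u|\}}\big)\big(\kappa(x-y)+\kappa(x-y-u)\big).\tag{10}$$
If $d(y)\le|u|$ or $|u|\ge1$, this follows from (7). Otherwise no endpoint of $A$ lies between $y$ and $y+u$, so (W1) bounds the left-hand side by $L^32^{2J}|u|$. Moreover, the left-hand side vanishes unless one of the two values of $\kappa$ equals $L^32^J$. This proves (10).

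Now
$$K(\mu\star f_\varepsilon-f_\varepsilon)(x)=\int\mu(du)\int\big[K(x,y+u)-K(x,y)\big]f_\varepsilon(y)\,dy.$$
By (10) and Young's inequality, the inner integral has $L_p(A)$ norm at most
$$2\cdot2^J(|u|\wedge1)\|\kappa\|_1\|f_\varepsilon\|_p+2\|\kappa\|_p\,\lambda\,\mathbb P\big(d(Y_1)\le|u|\big).$$
Integrating with respect to $\mu(du)$ gives (4). $\square$

### 5.2 Proof of Theorem 2

From (1), $F\le v+\lambda\Delta$. Hence $v\le F/3$ implies
$$F/\Delta\le\tfrac32\lambda.\tag{11}$$
We also have $\|h\|_{t/2}\le1\vee\|h\|_p$, by interpolation with $\|h\|_1=1$. Using these two facts, (3) becomes
$$|\ell-D|\le C\lambda\Big\{2^{-Js}\frac{\mathfrak M}\lambda+\Delta\|f_\varepsilon\|_p+2^J\Big[\frac vF+\Big(\frac v{nF^2}\Big)^{1/2}\Big]+V_1^{1/p}\Big\}.$$
Next, $\|f_\varepsilon\|_p=\|f\|_{p,A}\,\|h\|_p/\|h\|_{p,A}$. Finally, (9) and its analogue for the $\Phi_{j_0k}$ give $\|f\|_{p,A}\le C\mathfrak M$, so that $1\le C\mathfrak M/(\lambda\|h\|_{p,A})$. The $p$-th power of each term above is thus at most a constant times a term of $\mathcal B(V_1)$. This is (5), and (6) follows from (4). $\square$

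### 5.3 Proof of Corollary 1

The set $\{d\le|u|\}$ has Lebesgue measure at most $8|u|$, so $w\le(1+8\|h\|_\infty)m$. By (6), it suffices to prove $m\le C(|b|\Delta+v/F)$.

If the variation is finite, $S$ is the sum of the small jumps, and $m\le\Delta\int_{|x|\le\varepsilon}|x|\,\nu(dx)$. This settles case (i).

In case (ii), put $\theta=c\lambda\varepsilon\Delta\le1$. Splitting the Lévy measure, we may write $S=S'+U_1+\dots+U_{N'}$ with independent terms, where $N'$ is Poisson with mean $\theta$ and the $U_i$ are uniform on $\{\varepsilon/2<|x|\le\varepsilon\}$. Considering jumps with the same sign as a given $u\in\mathbb R$, we see that
$$\mathbb P(|u+U_1|>\varepsilon)\ge\varepsilon^{-1}\big(|u|\wedge\tfrac\varepsilon2\big),\qquad\mathbb P(|u+U_1+U_2|>\varepsilon)\ge\tfrac14.$$
The events $\{N'=1\}$ and $\{N'=2\}$ therefore give
$$v\ge e^{-1}\Big[\frac\theta\varepsilon\,\mathbb E\big(|S'|\wedge\tfrac\varepsilon2\big)+\frac{\theta^2}8\Big].$$
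Since $S=S'$ outside an event of probability at most $\theta$,
$$\mathbb E\big(|S|\wedge\tfrac\varepsilon2\big)\le\mathbb E\big(|S'|\wedge\tfrac\varepsilon2\big)+\frac{\varepsilon\theta}2\le\frac{4e\,\varepsilon v}\theta=\frac{4e\,v}{c\lambda\Delta}.$$
By (11), $m\le2\,\mathbb E(|S|\wedge\frac\varepsilon2)+v\le Cv/F$. $\square$

## 6 Appendix: proof of Proposition 1

Here the positive constants $c,C$ may depend on $f$, $p$ and the basis, but not on $n,\Delta,J$. We take $J$ large and $\Delta$ small. Away from the endpoints of $A$, the wavelets have mean zero and reproduce constants. In particular,
$$\int K(x,y)\,dy=1\qquad\text{for }x\in[3,7].\tag{12}$$
In all three cases $f$ coincides on $A$ with the tent function $g(x)=(1-|x-4|)_+$. As $g$ is Lipschitz and supported inside $A$, it has $O(2^j)$ nonzero coefficients at level $j$, each of size $O(2^{-3j/2})$. Hence $f$ lies in a Besov ball with $s=3/4$, for any $p$ and $q$.

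### 6.1 The variance term

Take $f=g$. Then $S=0$, $v=b=\sigma=D=0$, $\lambda=1$ and $F=1-e^{-\Delta}$. Let $|x-4|\le1/2$ and $r\in\{2,p\}$. By (7), (12) and Hölder's inequality, $\int|K(x,y)|^rdy\ge c2^{J(r-1)}$. Restricting to the event $\{N=1\}$, we obtain
$$\mathbb E|K(x,X_\Delta)|^r\ge c\Delta2^{J(r-1)},\qquad\text{while}\qquad|\mathbb EK(x,X_\Delta)|\le C\Delta.$$
The lower bound thus also holds for the centered variable. Since $\mathbb E\|\widehat f-\mathbb E\widehat f\|_{p,A}^p\le2^p\ell^p$, the lower half of Rosenthal's inequality gives
$$\ell^p\ge c\Big[\Big(\frac{2^J}{n\Delta}\Big)^{p/2}+\Big(\frac{2^J}{n\Delta}\Big)^{p-1}\Big]\ge cV_1.$$
So both terms of $V_1$ are present in the risk. Now let $n\Delta=2^J\to\infty$ with $\Delta\le2^{-2pJ}$. Then $\ell\ge c$, while
$$\mathcal B(V_0)\le C\big(2^{-Jp/2}+\Delta^p+2^{-Jsp}+2^{3Jp/2}\Delta\big)\to0.$$

### 6.2 Integrability outside the estimation set

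Let $\varphi(x)=x^{-7/8}\mathbb 1_{(0,1)}(x)$ and $f=g+\varphi(\cdot-16)+\varphi(\cdot+10)$. Again $S=0$ and $v=b=\sigma=D=0$, and $|\lambda-F/\Delta|\le\lambda^2\Delta$.

Fix $\Delta$. On $(0,1)$, $\varphi\star\varphi(x)=cx^{-3/4}$. Because of the event $\{N=2\}$, the density of $X_\Delta$ on $(6,7)$ is at least a positive multiple of $(x-6)^{-3/4}$, so it is not square integrable. By (7), (12) and the continuity of translations in $L_1$, $KP_\Delta$ converges to this density in $L_1(6,7)$ as $J\to\infty$. Fatou's lemma gives $\|KP_\Delta\|_{L_2(6,7)}\to\infty$.

Since $f=0$ on $(6,7)$, we have $\ell\ge\Delta^{-1}\|KP_\Delta\|_{L_2(6,7)}$ for every $n$. Choose $J$ such that this lower bound exceeds $1$ and $2^{-Js}\le\Delta$. Then choose $n\ge\Delta^{-2}$ so large that $\mathcal B(V_1)\le C\Delta^2$. Letting $\Delta\to0$ proves (b).

### 6.3 The bias due to the small jumps

Take
$$f(x)=g(x)+|x|^{-11/4}\,\mathbb 1_{\{0<|x|\le1/20\}},\qquad\Delta=n^{-1/10},\qquad2^J\asymp\Delta^{-4/3}.$$
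Then $f_\varepsilon=g$, $\lambda=1$, $b=0$, and $S$ is symmetric.

**Upper bound for $\mathcal B(V_1)$.** With $\tau=10\log(1/\Delta)$,
$$\log\mathbb Ee^{\tau S}=\Delta\int_{|x|\le1/20}(\cosh\tau x-1)\,\nu(dx)\le\Delta\sigma^2\tau^2e^{\tau/20}\to0.$$
Markov's inequality gives $v=O(\Delta^{10})$. As $Y_1\ge3$, we have $\Delta e^{-\Delta}(1-v)\le F\le\Delta+v$. Thus $F=\Delta+O(\Delta^2)$ and $nF\asymp\Delta^{-9}$. Substituting these orders, together with $2^{-2Js}\asymp\Delta^2$ and $2^{4J}\asymp\Delta^{-16/3}$, gives $\mathcal B(V_1)=O(\Delta^2)$.

**Lower bound for $D$.** With $\xi=\Delta^{-4/7}\ge2$, a change of variables gives
$$\mathbb E\cos(\xi S)=\exp\Big(-\int_{|z|\le\xi/20}(1-\cos z)|z|^{-11/4}dz\Big)\le1-c.$$
Since $1-\cos(\xi S)\le\xi(|S|\wedge1)$, it follows that $m\ge c\Delta^{4/7}$.

The function $\phi=g-\mu\star g$ is $2$-Lipschitz and $\phi(4)=m$, so $\phi\ge m/2$ on the interval $\{|x-4|\le m/4\}$. On this interval, (7) and (12) give $|K\phi-\phi|\le C2^{-J}=o(m)$. Hence $K\phi\ge m/4$ there, and $D^2\ge m^3/32\ge c\Delta^{12/7}$.

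By (5), $\ell\ge D-C\Delta\ge c\Delta^{6/7}$. Therefore $\ell^2/\mathcal B(V_1)\ge c\Delta^{-2/7}\to\infty$. $\square$
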